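# Posterior Propriety in Multivariate Linear Mixed Models: An Exact Rank Criterion for Up to Three Random Factors

Claude

*Autonomous unpublished manuscript*

Key Words: Covariance Components, Gibbs Sampling, Improper Priors, Multiple-Trait Models, Subspace Arrangements.

## Abstract

Hobert and Casella gave conditions under which power priors on the variance components of a linear mixed model yield a proper posterior. We study the same question for a $d$-variate response, where the error and each random factor have an unstructured covariance matrix with a determinant-power prior. We assume that the fixed effects have a flat prior, that the $d$ responses share one design, and that the residual sum of squares matrix is nonsingular. We obtain a necessary and sufficient condition, in terms of ranks, for every $d$ and every design with at most three random factors. The condition is also exact for a class of designs with arbitrarily many factors, including all nested designs, and for every design when $d=1$. For each $d\ge3$ we show that the same ranks do not determine propriety for general designs with four factors.

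## 1. Introduction

A Gibbs sampler uses only full conditional distributions, and these can all be proper when the posterior is not. Hobert and Casella (1993, 1996) drew attention to this for the linear mixed model and gave conditions on the prior that rule it out. In many applications, notably animal breeding, several traits are recorded on each unit. Every variance component then becomes a covariance matrix, and the sampler is just as easy to run (Van Tassell and Van Vleck 1995). Deciding whether it has a posterior to sample is harder.

Take, for instance, bivariate observations with known mean zero on a $3\times3\times3$ layout,

$$Y_{jkl}=u_{1j}+u_{2k}+u_{3l}+e_{jkl},\qquad u_{ij}\sim N_2(0,\Sigma_i),\quad e_{jkl}\sim N_2(0,\Sigma_0),\tag{1.1}$$

with prior density $|\Sigma_0|^{-3/2}\prod_{i=1}^3|\Sigma_i|^{-0.6}$. The full conditionals are proper, and so is the posterior if any one factor is deleted. Yet the posterior for (1.1) is improper. A covariance matrix can grow along any direction, and here the infinite mass comes from the three matrices growing along three different directions. Nothing like this happens with scalar variances.

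For scalar variances, Theorem 1 of Hobert and Casella is exact when there is one random factor, or when the random-effects design has full rank after adjustment for the fixed effects. Otherwise its necessary and sufficient conditions differ. Sun, Tsutakawa and He (2001) treated a wider family of priors, and Román and Hobert (2012) noted that a gap remained. Rao and Roy (2023) consider generalized linear mixed models.

For covariance matrices, Berger, Strawderman and Tang (2005) give exact conditions in an exchangeable model with one unknown matrix. Michalak and Morris (2016) give sufficient conditions for a broad class of likelihoods. Lin, Sun and Song (2021) study a particular objective prior in models with many levels. We know of no exact criterion for several unstructured covariance matrices in an arbitrary crossed or unbalanced design.

Section 2 gives such a criterion for at most three random factors and any number of traits. It assumes determinant-power priors, a common design for the traits and a nonsingular residual matrix. The criterion also covers a class of larger designs, and we show that with three or more traits it cannot be extended to all four-factor designs. Section 3 works out (1.1) and the nested model, and Section 4 states what remains open. Proofs are collected in the Appendix.

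## 2. Multivariate Hierarchical Linear Mixed Models

Let the $N\times d$ data matrix satisfy

$$Y=X\beta+Z_1U_1+\cdots+Z_rU_r+E.\tag{2.1}$$

Here $X$ is $N\times p$ of rank $p$, and each $Z_i$ is an arbitrary $N\times q_i$ matrix. We allow $p=0$, which covers known fixed effects. Given the covariance matrices, all rows of $U_1,\dots,U_r,E$ are independent. Those of $U_i$ are $N_d(0,\Sigma_i)$ and those of $E$ are $N_d(0,\Sigma_0)$. A known correlation among the levels of a factor can be absorbed into $Z_i$. The prior density is

$$\pi(\beta,\Sigma_0,\dots,\Sigma_r)=|\Sigma_0|^{-b-(d+1)/2}\prod_{i=1}^r|\Sigma_i|^{-a_i-(d+1)/2}.\tag{2.2}$$

For $d=1$ this is the prior of Hobert and Casella. Put $\nu_i=-2a_i$, so that a flat prior on $\Sigma_i$ has $\nu_i=d+1$.

The full conditionals of $\beta$ and the $U_i$ are normal. Those of $\Sigma_i$ and $\Sigma_0$ are inverted Wishart with $q_i-\nu_i$ and $N+2b$ degrees of freedom. They are proper when these numbers exceed $d-1$ and their scale matrices are nonsingular.

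Let $P_X$ project onto the orthogonal complement of the column space of $X$, and let $W_i$ be the column space of $P_XZ_i$. We call the family $W_1,\dots,W_r$ the *design*. For $S\subseteq\{1,\dots,r\}$ write

$$t_S=\dim\sum_{i\in S}W_i=\operatorname{rank}(X,\,Z_i:i\in S)-p,\qquad \nu_S=\sum_{i\in S}\nu_i .$$

Let SSE be the $d\times d$ matrix of residual sums of squares and products from the regression of $Y$ on $(X,Z_1,\dots,Z_r)$. It is nonsingular with probability one when $N-p-t_{\{1,\dots,r\}}\ge d$.

When $d\ge2$, call a three-element set $S$ *exceptional* if

$$t_{ij}=t_i+t_j-(d-1)\ \text{ for each pair in }S,\qquad t_S=\sum_{i\in S}t_i-2(d-1).\tag{2.3}$$

No set is exceptional when $d=1$.

Call a design *circular* if its span has a basis that can be placed around a circle so that each $W_i$ is spanned by an arc of consecutive basis vectors. Let $\mathcal C$ be the smallest class of designs that

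- contains every design with $r\le3$ and every circular design;
- contains the union of two members whose spans meet only in $0$;
- contains the result of adjoining to a member one more subspace that includes all the others.

Every nested design is in $\mathcal C$. So is a design with three arbitrary factors and a fourth whose levels refine all three.

The class also contains every three-way classification with no empty cell, an intercept as the only fixed effect, and any choice of random main effects and interactions. To see this, place the contrast spaces in the circular order $A,AB,B,BC,C,AC$, and adjoin the three-way interaction last.

**Theorem 1.** *Consider model (2.1) with prior (2.2), and suppose that SSE is nonsingular. Consider the conditions*

$$
\begin{aligned}
&\text{(i)} && \nu_i>d-1 &&\text{for every } i,\\
&\text{(ii)} && N-p+2b-\textstyle\sum_i\nu_i>d-1,\\
&\text{(iii)} && t_S>\nu_S+d-1 &&\text{for every nonempty } S,\\
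&\text{(iv)} && t_S>\nu_S+d &&\text{for every exceptional } S.
\end{aligned}
$$

*Case 1: If $r\le3$, or more generally if the design is in $\mathcal C$, or if $d=1$, then the posterior is proper if and only if (i)–(iv) hold.*

*Case 2: For every design and every $d$, conditions (i)–(iv) are necessary. Conditions (i), (ii) and*

$$\text{(iii}'\text{)}\qquad t_S>\nu_S+|S|(d-1)\quad\text{for every nonempty }S$$

*are together sufficient.*

The proof is in the Appendix. When $d=1$, conditions (iii) and (iii′) coincide, while (i) and (ii) are conditions (iv) and (vi) of Hobert and Casella. Their remaining condition is $q_i>q-t+\nu_i$, where $q=\sum q_i$ and $t=t_{\{1,\dots,r\}}$. It implies (iii) because $t_S\ge\sum_{i\in S}q_i-(q-t)$. The scalar case thus follows from the comparatively simple bounds of Case 2. The main work is Case 1 with $d\ge2$.

Hobert and Casella observed that shifting the exponents turns a propriety result into a result on moments. Here the shift controls the trace as well as the determinant.

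**Corollary 1.** *Under the assumptions of Theorem 1, Case 1, suppose that the posterior is proper. For $1\le i\le r$ and $s>0$, the posterior expectation of $(\operatorname{tr}\Sigma_i)^s$ is finite if and only if (ii)–(iv) hold with $\nu_i$ replaced by $\nu_i+2s$.*

Taking $s=1$ decides whether $\Sigma_i$ has a posterior mean. The next theorem shows that the bound $r\le3$ cannot be raised when $d\ge3$.

**Theorem 2.** *Let $d\ge3$. There are two models (2.1) with $r=4$, with the same $N$, $p$, $q_i$ and $t_S$ for all $i$ and $S$, and with a common prior satisfying (i)–(iv), that have the following property. Whenever SSE is nonsingular, the first posterior is proper and the second is improper.*

## 3. Detailed Examples: Crossed and Nested Random Effects

Consider (1.1) with $k\ge3$ levels of each factor, $b=0$ and $\nu_1=\nu_2=\nu_3=\nu$. The three column spaces share the constant vector, and

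$$t_i=k,\qquad t_{ij}=2k-1,\qquad t_{123}=3k-2.$$

Since $d=2$, the triple is exceptional. Every inequality in (iii) reduces to $\nu<k-1$, which implies (ii). Condition (iv) reads $3\nu<3k-4$.

**Corollary 2.** *In this model, with SSE nonsingular, the posterior is proper if and only if $1<\nu<k-4/3$.*

The full conditionals are proper for $1<\nu<k-1$, as are the posteriors of the two-factor submodels. Hence neither reveals the impropriety on $k-4/3\le\nu<k-1$. The example in Section 1 has $k=3$ and $\nu=1.8$, which lies in this interval.

Next take an intercept and $r$ successively nested factors, with $q_1\le\dots\le q_r$ occupied levels and any amount of imbalance. Then $t_S=q_{\max S}-1$. An exceptional triple would have some $t_i=d-1$, which (i) and (iii) exclude. Flat priors have $\nu_i=-2b=d+1$, so Theorem 1 gives the following.

**Corollary 3.** *In the nested model with flat priors on all covariance matrices and SSE nonsingular, the posterior is proper if and only if*

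$$q_j\ge(j+1)(d+1)\quad(j=1,\dots,r)\qquad\text{and}\qquad N\ge(r+2)(d+1).$$

The general sufficient condition (iii′) would instead require $q_j\ge2dj+2$.

## 4. Conclusions

For up to three random factors, propriety under (2.2) with nonsingular SSE can be settled by computing at most seven ranks, whatever the number of traits. Condition (iii) accounts for covariance matrices growing along a common direction. Condition (iv) accounts for three matrices growing along distinct coplanar directions. Theorem 1 shows that no other pattern of growth of $\Sigma_1,\dots,\Sigma_r$ imposes a further condition on such designs.

We have not found an exact criterion for designs outside $\mathcal C$ when $d\ge2$. By Theorem 2, for $d\ge3$ it must involve more than the ranks $t_S$. Whether those ranks suffice when $d=2$ is open. Missing traits, trait-specific designs and singular SSE are also outside our results.

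## Appendix

Put $\delta=d-1$. The letter $C$ denotes a finite positive constant that may change from line to line, and $\preceq$ is the nonnegative definite order. The measure $d\mu(\Omega)=|\Omega|^{-(d+1)/2}d\Omega$ on positive definite matrices is invariant under congruence and inversion. For positive definite $A$,

$$\int|\Omega|^{\nu/2}e^{-\operatorname{tr}(A\Omega)/2}d\mu=\kappa_\nu|A|^{-\nu/2},\qquad\int_{\Omega\preceq A}|\Omega|^{\nu/2}d\mu=\kappa'_\nu|A|^{\nu/2}.\tag{A.1}$$

Cholesky coordinates show that each constant is finite exactly when $\nu>\delta$. See Muirhead (1982) for these integrals and for the Wishart facts used below. If $\xi$ is standard normal or uniform on $[-1,1]$, and $0<\theta<1$, then uniformly in $v$,

$$\mathbb E|u\xi+v|^{-\theta}\le C|u|^{-\theta}.\tag{A.2}$$

Identify $W=\sum W_i$ with $\mathbb R^n$. Let $G_i$ be the restriction of $P_XZ_iZ_i'P_X$ to $W$, so that its range is $W_i$. Let $\Xi$ be a $d\times n$ matrix of independent standard normals, and define

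$$J=\int\Big|I+\sum_i\Omega_i\otimes G_i\Big|^{-1/2}\prod_i|\Omega_i|^{\nu_i/2}d\mu(\Omega_i),$$

$$K=\int_{\Lambda_1,\dots,\Lambda_r\succeq I}\Big|\sum_i\Lambda_i\otimes G_i\Big|^{-1/2}\prod_i|\Lambda_i|^{\nu_i/2}d\mu(\Lambda_i),\qquad M=\mathbb E\prod_i|\Xi G_i\Xi'|^{-\nu_i/2}.$$

The first lemma follows Hobert and Casella in bounding the exponential part of the restricted likelihood from both sides. The passage between $J$ and $M$ is a standard device. Genest, Ouimet and Richards (2023) use it for disjoint principal minors.

**Lemma 1.** *Suppose that SSE is nonsingular. The posterior is proper if and only if (ii) holds and $J<\infty$. Finiteness of $J$ implies (i). Under (i), the quantities $J$, $K$ and $M$ are finite or infinite together, and which of these occurs depends only on the $\nu_i$ and on the design up to linear isomorphism.*

*Proof.* Integrating out $\beta$ and the $U_i$ leaves a constant times $|V|^{-1/2}e^{-Q/2}$. Here $V$ is the covariance matrix of $d(N-p)$ orthonormal error contrasts, and $Q$ is the associated quadratic form.

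We have $V\succeq\Sigma_0\otimes I$. Moreover $V$ is block diagonal with respect to $W$ and its orthogonal complement, and it equals $\Sigma_0\otimes I$ on the latter. Hence

$$\operatorname{tr}(\Sigma_0^{-1}\mathrm{SSE})\le Q\le\operatorname{tr}(\Sigma_0^{-1}Y'P_XY).$$

Substitute $\Sigma_i=\Sigma_0^{1/2}\Omega_i\Sigma_0^{1/2}$ and put $f=N-p+2b-\sum\nu_i$. The normalizing integral is then bounded above and below by constant multiples of

$$J\int|\Sigma_0|^{-f/2}e^{-\operatorname{tr}(\Sigma_0^{-1}A)/2}d\mu(\Sigma_0),\tag{A.3}$$

with $A=\mathrm{SSE}$ and $A=Y'P_XY$ respectively. The first assertion follows from (A.1). Restricting $J$ to the set where every $\Omega_i\preceq I$ gives the second.

Assume (i). Since

$$\Big|I+\sum\Omega_i\otimes G_i\Big|^{-1/2}=\mathbb E\exp\Big\{-\tfrac12\sum\operatorname{tr}(\Omega_i\Xi G_i\Xi')\Big\},$$

Tonelli's theorem and (A.1) show that $J$ is a constant multiple of $M$. Since $\sum G_i$ is positive definite, $K\le CJ$.

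For the reverse bound, note that the set $\{I+\Omega_i\preceq\Lambda_i\preceq2(I+\Omega_i)\text{ for all }i\}$ has a finite positive measure that does not depend on the $\Omega_i$. On this set,

$$\sum\Lambda_i\otimes G_i\preceq C\Big(I+\sum\Omega_i\otimes G_i\Big).$$

Average the resulting determinant bound over the set, and then integrate each $\Omega_i$ over $\{\Omega_i\preceq\Lambda_i\}$ by (A.1). This gives $J\le CK$.

Finally, two nonnegative definite matrices with the same range are each bounded by a multiple of the other. So changing the $G_i$ without changing their ranges, or changing the inner product on $W$, alters the integrand of $J$ by a factor bounded away from $0$ and $\infty$. □

**Lemma 2.** *Let $S$ be nonempty, and let $\Gamma$ be a $\gamma$-dimensional submanifold of the space of tuples $(\lambda_i)_{i\in S}$ of lines in $\mathbb R^d$. Suppose that $\dim\sum_{i\in S}\lambda_i\otimes W_i\le\rho$ throughout $\Gamma$. If $J<\infty$, then $\nu_S+\gamma<\rho$.*

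*Proof.* Represent lines by unit vectors. For $\tau\in\{2,4,8,\dots\}$ and $\lambda\in\Gamma$, put $\Lambda_i=I+\tau^2\lambda_i\lambda_i'$ for $i\in S$, and $\Lambda_i=I$ otherwise. The boxes $\{\Lambda_i\preceq\Omega_i\preceq2\Lambda_i\text{ for all }i\}$ all have the same positive measure. On each box,

$$I+\sum_i\Omega_i\otimes G_i\preceq CI+2\tau^2\sum_{i\in S}\lambda_i\lambda_i'\otimes G_i .$$

The last sum has bounded norm and rank at most $\rho$. Hence the integrand of $J$ is at least $C^{-1}\tau^{\nu_S-\rho}$ on the box.

Boxes with different $\tau$ are disjoint, as one sees from the largest eigenvalue of any $\Omega_i$ with $i\in S$. If the boxes for $\lambda$ and $\tilde\lambda$ with the same $\tau$ meet, then $\tilde\Lambda_i\preceq2\Lambda_i$. Testing on unit vectors orthogonal to $\lambda_i$ gives $\sin\angle(\lambda_i,\tilde\lambda_i)\le1/\tau$ for all $i\in S$. So there are at least $C^{-1}\tau^\gamma$ disjoint boxes for each $\tau$, and

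$$J\ge C^{-1}\sum_\tau\tau^{\nu_S+\gamma-\rho}.\qquad\square$$

The next proof uses the fact that the product of the cyclically consecutive minors of a matrix has a squarefree leading monomial in each standard chart. This is known in the theory of positroid varieties (see Knutson 2009 and Snider 2010). We include the short argument.

**Lemma 3.** *Let $n>d$, and index the columns of $\Xi$ modulo $n$. Let $\Delta_k$ be the minor on the window $D_k=\{k,\dots,k+d-1\}$. If $0\le s_k<1$ and $\sum s_k<n-\delta$, then $\mathbb E\prod_k|\Delta_k|^{-s_k}<\infty$.*

*Proof.* It suffices to treat the region where a given set $F$ of $d$ columns has the minor of largest absolute value. There write $\Xi=AB$, where $A$ consists of those columns. Index the rows of $B$ by $F$, so that its columns in $F$ form the identity matrix. The free entries $b_{ij}$ ($i\in F$, $j\notin F$) and all maximal minors of $B$ lie in $[-1,1]$.

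The Jacobian is $|\det A|^{n-d}$. Choose $\theta\in(0,1)$ with $\theta\ge\max s_k$. The region contributes at most

$$C\int|\det A|^{\,n-d-\sum s_k}e^{-\operatorname{tr}(AA')/2}dA\ \int_{|b_{ij}|\le1}|g(B)|^{-\theta}dB,\qquad g(B)=\prod_k\Delta_k(B).$$

The first integral is finite because its exponent exceeds $-1$.

For the second, order the variables $b_{ij}$ by increasing forward distance from $i$ to $j$, breaking ties arbitrarily. Use the lexicographic order on monomials in which earlier variables take precedence.

Up to sign, $\Delta_k(B)$ is the determinant with rows $F\setminus D_k$ and columns $D_k\setminus F$. List the rows by backward distance from $k$ and the columns by forward distance from $k$. The distance from $i$ to $j$ is the sum of these two distances, so the leading monomial is the product of the diagonal entries.

A variable $b_{ij}$ can lie on this diagonal only if $k$ is in the arc $(i,j]$ and

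$$\#\big(F\cap[i,k)\big)-\#\big([k,j]\setminus F\big)=0 .$$

The left side increases by one each time $k$ advances within $(i,j]$. Thus each variable lies on at most one diagonal, and the leading monomial of $g$ is squarefree.

It follows that $g$ has degree at most one in the first variable, and that its leading coefficient in that variable again has a squarefree leading monomial. Integrate the variables in order, using (A.2). The process ends at a nonzero constant, so the second integral is finite. □

For a nonnegative definite $A$ with eigenvalues $\eta_1\le\dots\le\eta_d$, put $H_k(A)=\eta_k\cdots\eta_d$, with $H_k=1$ for $k>d$. For integers $\ell\ge0$ put

$$\Phi_\ell=H_1^{\,\ell}\,H_{\ell+2}H_{\ell+4}H_{\ell+6}\cdots.$$

Thus $\Phi_\ell(A)=|A|^\ell$ when $\ell\ge d$. The function $H_k$ is increasing in the order $\preceq$, and by interlacing it dominates every principal minor of order $d-k+1$.

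Write vectors in an orthonormal eigenbasis of $A$. Keeping one term in the Cauchy–Binet expansion of a principal minor gives

$$H_1(A+xx')\ge x_j^2\prod_{l\ne j}\eta_l,\tag{A.4}$$

$$H_k(A+xx')\ge x_j^2\,H_{k+1}(A)\qquad(j\le k\le d),\tag{A.5}$$

$$H_k(A+xx'+yy')\ge(x_jy_l-x_ly_j)^2H_{k+2}(A)\qquad(j<l\le k+1\le d).\tag{A.6}$$

The minors used in (A.5) and (A.6) are on $\{j,k+1,\dots,d\}$ and $\{j,l,k+2,\dots,d\}$.

**Lemma 4.** *Let $0<\theta<1$.*

*(a) If $x$ is standard normal and $\ell\ge1$, then $\mathbb E\,\Phi_\ell(A+xx')^{-\theta/2}\le C\,\Phi_{\ell-1}(A)^{-\theta/2}$, with $C$ independent of $A$.*

*(b) Let $1\le h\le d$, and let $A$ be the sum of the outer products of $d-h$ independent standard normal vectors. If $0\le g_k\le2k-h-1$, then $\mathbb E\prod_{k>h}\eta_k^{-\theta g_k/2}<\infty$.*

*Proof.* (a) Apply (A.4) with $j=1,\dots,\min(\ell,d)$ to that many copies of $H_1$, and use monotonicity for any remaining copies. This gives

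$$H_1(A+xx')^\ell\ge H_1(A)^{\ell-1}H_{\ell+1}(A)\prod_{j\le\min(\ell,d)}x_j^2 .$$

Apply (A.5) with $j=k$ to each factor $H_k$ with $k=\ell+2,\ell+4,\dots$ and $k\le d$. Then $\Phi_\ell(A+xx')$ is at least $\Phi_{\ell-1}(A)$ times a product of squares of distinct coordinates of $x$. Now use (A.2).

(b) There is nothing to prove if $h=d$. Otherwise the nonzero eigenvalues have density proportional to

$$\prod_{k>h}\eta_k^{(h-1)/2}e^{-\eta_k/2}\prod_{h<j<k}(\eta_k-\eta_j)\ \le\ \prod_{k>h}\eta_k^{(2k-h-1)/2-1}e^{-\eta_k/2}.$$

After multiplication by $\prod\eta_k^{-\theta g_k/2}$, every exponent still exceeds $-1$. □

We also use the classical decomposition of three subspaces, which is the $D_4$ case of Gabriel (1972). The span of $W_1,W_2,W_3$ is a direct sum of lines and planes such that each $W_i$ is the sum of its intersections with the summands, and the $W_i$ cut each plane in three distinct lines.

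Let $m$ count the planes and $c$ the line summands lying in all three subspaces. Let $c_{ij}$ count the line summands lying in $W_i$ and $W_j$ only. We call a line summand *private* if it lies in just one subspace. Then

$$t_{ij}=t_i+t_j-c_{ij}-c,\qquad t_{123}=\sum t_i-\sum_{i<j}c_{ij}-2c-m.\tag{A.7}$$

Under (2.3) these equations give $c_{ij}=\delta-c$ and $c=\delta+m$. Hence, for $d\ge2$, a triple is exceptional exactly when $c=\delta$ and $c_{12}=c_{13}=c_{23}=m=0$.

### Proof of Theorem 1

**Necessity.** Lemma 1 gives (i) and (ii). For (iii), apply Lemma 2 with all the lines equal, so that $\gamma=\delta$ and $\rho=t_S$.

For (iv), let $\Gamma$ consist of the triples of distinct coplanar lines, so that $\gamma=2\delta+1$. Such lines have spanning vectors that sum to zero. Tensoring this relation with the $\delta$-dimensional common intersection of the three subspaces shows that we may take $\rho=\sum_{i\in S}t_i-\delta=t_S+\delta$. Lemma 2 gives $\nu_S+d<t_S$.

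For sufficiency we assume (i) and (ii), and show that $K$ or $M$ is finite.

**Sufficiency of (iii′).** Given an ordering of the factors, let $v_i$ be the increase in the dimension of the span when $W_i$ is added. There are subspaces $W_i'\subseteq W_i$ of dimensions $v_i$ whose direct sum is $W$. Each $G_i$ dominates a positive multiple of the projection on $W_i'$, so

$$\Big|\sum\Lambda_i\otimes G_i\Big|\ge C^{-1}\prod|\Lambda_i|^{v_i}.$$

Weighted geometric means extend this bound to convex combinations of the vectors $v$.

The function $S\mapsto t_S$ is nondecreasing and submodular, and $t_\emptyset=0$. By Edmonds (1970), every $x\ge0$ with $\sum_{i\in S}x_i\le t_S$ for all $S$ lies coordinatewise below such a convex combination. By (iii′) we may take $x_i=\nu_i+\delta+\varepsilon$ for some $\varepsilon>0$. Inversion and (A.1) then give

$$K\le C\prod_i\int_{\Lambda\succeq I}|\Lambda|^{-(\delta+\varepsilon)/2}d\mu<\infty .$$

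This proves Case 2, and also Case 1 for $d=1$. Determinant bounds of this kind are familiar from Brascamp–Lieb theory (Bennett, Carbery, Christ and Tao 2008).

From now on $d\ge2$ and (i)–(iv) hold.

**Circular designs.** By Lemma 1 we may take $G_i$ to be the coordinate projection on an arc of length $t_i$. Conditions (i) and (iii) give $t_i\ge2d-1>d$. Let $N_i$ be the set of $k$ for which the window $D_k$ lies in this arc, and put $N_S=\bigcup_{i\in S}N_i$.

We claim that $\nu_S<|N_S|$ for nonempty $S$. This is clear if $N_S$ is the whole circle. Otherwise split $N_S$ into maximal runs of consecutive indices. Each $N_i$ with $i\in S$ lies in one run. Suppose that a run has length $L$ and that $S'$ indexes the $N_i$ inside it. Its windows cover at most $L+\delta$ points, and they cover every arc indexed by $S'$. Hence $\nu_{S'}<t_{S'}-\delta\le L$. Summing over runs proves the claim.

Choose $\theta<1$ with $\nu_S\le\theta|N_S|$ for all $S$. By the max-flow min-cut theorem there are numbers $s_{ik}\ge0$, vanishing unless $k\in N_i$, with

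$$\sum_ks_{ik}=\nu_i,\qquad s_k:=\sum_is_{ik}\le\theta .$$

The Cauchy–Binet formula gives $|\Xi G_i\Xi'|\ge\Delta_k^2$ for $k\in N_i$. Therefore $M\le\mathbb E\prod|\Delta_k|^{-s_k}$. This is finite by Lemma 3, since $\sum s_k=\sum\nu_i<n-\delta$. Condition (iv) was not needed.

Every design with $r\le2$ is circular, so these designs are now covered.

**Three factors.** We first reduce all three-factor designs to two special ones, and then treat those.

*Step 1: the integrand.* Put

$$R_{ij}=\frac{|\Lambda_i||\Lambda_j|}{|\Lambda_i+\Lambda_j|}=\frac1{|\Lambda_i^{-1}+\Lambda_j^{-1}|},\qquad R=\frac{|\Lambda_1||\Lambda_2||\Lambda_3|}{|\Lambda_1+\Lambda_2+\Lambda_3|},\qquad T=\frac1{|\Lambda_1^{-1}+\Lambda_2^{-1}+\Lambda_3^{-1}|}.$$

Use a basis adapted to the decomposition, in which each plane is cut in the lines through $e_1$, $e_2$ and $e_1+e_2$. By Lemma 1 we may choose the $G_i$ block diagonal, so that $|\sum\Lambda_i\otimes G_i|$ factors over the summands. A line contributes the determinant of the sum of the $\Lambda_i$ whose subspaces contain it. A plane contributes

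$$\begin{vmatrix}\Lambda_1+\Lambda_3&\Lambda_3\\ \Lambda_3&\Lambda_2+\Lambda_3\end{vmatrix}=\frac{|\Lambda_1||\Lambda_2||\Lambda_3|}{T}.$$

Write $t_i-\delta-\nu_i=\varepsilon+z_i$. The square of the integrand of $K$ is then

$$\prod_i|\Lambda_i|^{-\delta-\varepsilon-z_i}\ \prod_{i<j}R_{ij}^{\,c_{ij}}\ R^{\,c}\,T^{\,m}.\tag{A.8}$$

For small enough $\varepsilon\in(0,1)$ we have $z_i\ge0$ and

$$z_i+z_j+\delta\ge c_{ij}+c,\qquad \sum z_i+2\delta\ge\sum c_{ij}+2c+m,\qquad \sum z_i+\delta-1\ge c.\tag{A.9}$$

The first two inequalities follow from (iii) and (A.7). The third is trivial if $c\le\delta-1$, and it follows from the second if $\sum c_{ij}+c+m\ge\delta+1$. In the only remaining case the triple is exceptional, and the inequality follows from (iv).

We now regard $z_i,c_{ij},c,m$ as nonnegative real parameters subject to (A.9). We show that the square root of (A.8) is integrable over $\Lambda_i\succeq I$.

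*Step 2: reduction to $z=0$.* Let $\{i,j,k\}=\{1,2,3\}$ with $z_i>0$. Decrease $z_i$ by $h$, and at the same time make the applicable change below, interchanging $j$ and $k$ if necessary. The inequality listed with each change shows that (A.8) does not decrease.

1. If $c>0$, decrease $c$ by $h$ and increase $c_{jk}$ by $h$. Here $R\le|\Lambda_i|R_{jk}$.
2. If $c=0$ and $c_{ij},c_{ik}>0$, decrease both by $h$ and increase $m$ by $h$. Here $R_{ij}R_{ik}\le|\Lambda_i|T$.
3. If $c=c_{ik}=0<c_{ij}$, decrease $c_{ij}$ by $h$. Here $R_{ij}\le|\Lambda_i|$.
4. If $c=c_{ij}=c_{ik}=0<m$, decrease $m$ by $h$. Here $T\le|\Lambda_i|$.
5. If $c=c_{ij}=c_{ik}=m=0$, change nothing else. Here $1\le|\Lambda_i|$.

The inequality in move 2 is $|A||A+B+D|\le|A+B||A+D|$, applied to the inverses of $\Lambda_i,\Lambda_j,\Lambda_k$. It holds because $|A+D|/|A|=|I+D^{1/2}A^{-1}D^{1/2}|$ is decreasing in $A$. The other inequalities follow from monotonicity of the determinant.

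Each move preserves (A.9):

- The inequality for the pair $j,k$ is unchanged.
- For a pair containing $i$, either both sides fall by $h$ or the right side is zero.
- In the second inequality, both sides fall by $h$ under moves 1–4. Under move 5 it follows from the inequality for the pair $j,k$.
- In the third inequality, both sides fall by $h$ under move 1. Under the other moves it holds because $c=0$ and $\delta\ge1$.

Take $h$ as large as nonnegativity allows. At most five moves bring $z_i$ to zero, and they leave $z_j$ and $z_k$ unchanged. So we may assume that $z_1=z_2=z_3=0$.

*Step 3: two extreme cases.* Put $u=\delta-c$. Now (A.9) gives

$$1\le u\le\delta,\qquad c_{ij}\le u,\qquad\sum c_{ij}+m\le2u .$$

Raise the $c_{ij}$, keeping each at most $u$, until their sum is $2u$, and set $m=0$. The total increase is at least the old value of $m$. Since $T\le R_{ij}$ and $R_{ij}\ge2^{-d}$, the old integrand is at most a constant times the new one.

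The vector $(c_{12},c_{13},c_{23})$ is now a convex combination of the permutations of $(u,u,0)$. Also, $(u,u,0;\delta-u)$ lies on the segment between the two points

$$(c_{12},c_{13},c_{23};c)=(\delta,\delta,0;0)\qquad\text{and}\qquad(1,1,0;\delta-1).\tag{A.10}$$

By Hölder's inequality and symmetry it suffices to treat these two points. At each of them the integral is $K$ for a coordinate design with the stated multiplicities, $d$ private coordinates for each factor, and $\nu_i=t_i-\delta-\varepsilon$. In both designs $t_i-\delta\ge d$, so (i) holds and Lemma 1 applies.

The first design is circular. Order its coordinates as those private to 2, those shared by 1 and 2, those private to 1, those shared by 1 and 3, and those private to 3. It satisfies (iii) by (A.7), so its integral is finite.

*Step 4: the second design.* Since $K$ increases with each $\nu_i$, it suffices to show that $M<\infty$ when $\nu_i=\theta(t_i-\delta)$ and $\theta<1$ is close to one.

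Let $A$ be the sum of the outer products of the $d-2$ columns of $\Xi$ common to all three factors. Let $x$ be the column shared only by factors 1 and 2, and $y$ the column shared only by factors 1 and 3. The $i$th term in the product defining $M$ is $\Phi_{t_i-\delta}(\Xi G_i\Xi')^{-\theta/2}$. Integrating out the private columns one at a time by Lemma 4(a) gives

$$M\le C\,\mathbb E\big[\Phi_1(A+xx'+yy')\,\Phi_0(A+xx')\,\Phi_0(A+yy')\big]^{-\theta/2}.$$

Here $\Phi_1=H_1H_3H_5\cdots$ and $\Phi_0=H_2H_4\cdots$. Condition on $A$ and use its eigenbasis. By (A.5) and (A.6),

$$H_1(A+xx'+yy')\,H_2(A+xx')\,H_2(A+yy')\ge(x_1y_2-x_2y_1)^2x_2^2\,y_1^2\,H_3(A)^3 .$$

For odd $k\ge3$, use $H_k(A+xx'+yy')\ge x_k^2H_{k+1}(A)$. For even $k\ge4$, use (A.5) with $j=k$, once for $x$ and once for $y$. The bracket is therefore at least

$$(x_1y_2-x_2y_1)^2\,x_2^2\,y_1^2\prod_{k=3}^dx_k^2\prod_{\substack{4\le k\le d\\ k\text{ even}}}y_k^2\ \cdot\ \big(H_3^3H_4H_5^2H_6H_7^2\cdots\big)(A).$$

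Integrate over $x_1$ first. By (A.2) this replaces the $2\times2$ determinant by $y_2$. Every remaining coordinate then occurs at most once, so the expectation over $x$ and $y$ is bounded by a constant.

The exponent of $\eta_k$ in the last factor is at most $3+2(k-3)=2k-3$. Lemma 4(b) with $h=2$ gives $M<\infty$. This completes the case $r=3$.

**The rest of the class $\mathcal C$.** Conditions (i), (iii) and (iv) pass to subfamilies. We prove by induction on the construction of $\mathcal C$ that they imply $M<\infty$.

If two subfamilies have spans meeting only in $0$, make the spans orthogonal by Lemma 1. Then $M$ is the product of the two corresponding expectations.

If $W_r$ includes all the other subspaces, take $G_r=I$. The matrix $O=(\Xi\Xi')^{-1/2}\Xi$ is independent of $\Xi\Xi'$, so

$$M=\mathbb E|\Xi\Xi'|^{-\sum_i\nu_i/2}\cdot\mathbb E\prod_{i<r}|OG_iO'|^{-\nu_i/2}.$$

The first factor is finite because $\sum\nu_i<n-\delta$. The second also appears in the same factorization of $M$ for $W_1,\dots,W_{r-1}$, so it is finite by induction. □

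### Proof of Corollary 1

In the variables of Lemma 1, $\operatorname{tr}\Sigma_i=\operatorname{tr}(\Sigma_0\Omega_i)$. This is at most $\operatorname{tr}\Sigma_0\operatorname{tr}\Omega_i$. It is at least each of $\eta_1(\Omega_i)\operatorname{tr}\Sigma_0$ and $\eta_1(\Sigma_0)\operatorname{tr}\Omega_i$, where $\eta_1$ denotes the smallest eigenvalue. So the moment is finite exactly when both factors of (A.3) stay finite under the respective weights $(\operatorname{tr}\Omega_i)^s$ and $(\operatorname{tr}\Sigma_0)^s$.

The diagonal entries of an inverted Wishart matrix with $f$ degrees of freedom are multiples of $1/\chi^2_{f-\delta}$. Hence the $\Sigma_0$ integral is finite exactly when $f-2s>\delta$, which is the shifted condition (ii).

In the comparison of $J$ with $K$ we have $\operatorname{tr}\Omega_i\le\operatorname{tr}\Lambda_i\le d|\Lambda_i|$. So the weighted $J$ is at most a constant times the shifted $K$, which is finite under the shifted (iii) and (iv).

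Conversely, $\operatorname{tr}\Omega_i\ge\tau^2$ on the boxes of Lemma 2 whenever $i\in S$. That lemma then yields the shifted (iii) and (iv). □

### Proof of Theorem 2

Take $N=6d$, $p=0$, $b=0$ and $\nu_i=d-\tfrac14$. Let each $W_i$ be the direct sum of $d$ private coordinates, $d-3$ coordinates common to all four factors, and a plane $L_i$ in the span of three further coordinates $e_1,e_2,e_3$. Let the columns of $Z_i$ be a basis of $W_i$.

In both designs $L_1=\langle e_1,e_2\rangle$ and $L_2=\langle e_1,e_3\rangle$. The other two planes are

$$L_3=L_4=\langle e_2,e_3\rangle\ \text{ in the first design},\qquad L_3=L_4=\langle e_1,e_2+e_3\rangle\ \text{ in the second}.$$

In both designs $\sum_{i\in S}L_i$ has dimension 2 for singletons and for $S=\{3,4\}$, and dimension 3 for every other nonempty $S$. So all the $t_S$ agree, and $t_i=2d-1$.

Conditions (i) and (ii) hold. No triple is exceptional, since every pair other than $\{3,4\}$ intersects in dimension $d-2$. Condition (iii) will follow from the propriety of the first posterior.

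*The second posterior is improper.* Let $\Gamma$ consist of the quadruples of lines that span a three-dimensional space, with no three coplanar. Then $\gamma=3\delta+2=3d-1$. Such lines have spanning vectors that sum to zero, and the four $W_i$ share a subspace of dimension $d-2$. So we may take

$$\rho=4(2d-1)-(d-2)=7d-2 .$$

Since $\sum\nu_i+\gamma=7d-2$, Lemma 2 gives $J=\infty$.

*The first posterior is proper.* Put $\theta=\nu_i/d<1$. Let $x,y,z$ be the columns of $\Xi$ for $e_1,e_2,e_3$, and let $A$ be the sum of the outer products of the $d-3$ common columns. By Lemma 4(a),

$$M\le C\,\mathbb E\big[\Phi_0(A+xx'+yy')\,\Phi_0(A+xx'+zz')\,\Phi_0(A+yy'+zz')^2\big]^{-\theta/2}.$$

Use an eigenbasis of $A$, and let $\tilde x,\tilde y,\tilde z$ consist of the first three coordinates of $x,y,z$. By (A.6), the four factors $H_2$ have product at least

$$C^{-1}\|\tilde x\times\tilde y\|^2\,\|\tilde x\times\tilde z\|^2\,\|\tilde y\times\tilde z\|^4\,H_4(A)^4 .$$

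For even $k\ge6$ put $j(k)=k-1$, and let $j(4)\in\{1,2,3\}$ maximize $|x_j|$. For even $k$ with $4\le k<d$, (A.5) and (A.6) show that the four factors $H_k$ have product at least

$$(x_ky_{k+1}-x_{k+1}y_k)^2\,(x_{j(k)}z_{k+1}-x_{k+1}z_{j(k)})^2\,y_k^2z_k^2\,H_{k+1}(A)^2H_{k+2}(A)^2 .$$

If $k=d\ge4$ is even, (A.5) gives the same bound with the two determinants replaced by $x_k$ and $x_{j(k)}$.

Integrate over $y_{k+1}$ and $z_{k+1}$, starting from the largest $k$. By (A.2), this replaces the determinants by $x_k$ and $x_{j(k)}$. Each coordinate with index at least 4 now occurs at most once and can be integrated out. Since $|x_{j(4)}|\ge\|\tilde x\|/\sqrt3$, the expectation over $x,y,z$ is at most a constant times

$$\mathbb E\big[\|\tilde x\|\,\|\tilde x\times\tilde y\|\,\|\tilde x\times\tilde z\|\,\|\tilde y\times\tilde z\|^2\big]^{-\theta},$$

where the factor $\|\tilde x\|$ is absent if $d=3$.

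The radial integrals converge because each length occurs to a negative power of size at most $3\theta<3$. For the angular integrals, note that $(\sin\angle)^{-2\theta}$ is integrable on the sphere in $\mathbb R^3$. The Cauchy–Schwarz inequality therefore bounds the integral over the direction of $\tilde x$ uniformly, and the remaining angular integral is finite.

Finally, the total exponent of $\eta_k$ is $4+2(k-4)=2k-4$ for $k\ge4$. Lemma 4(b) with $h=3$ gives $M<\infty$, and Lemma 1 completes the proof. □
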